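\documentclass{siamltex}
\usepackage{amssymb,amsmath,amsfonts}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\fl}{\mathrm{fl}}
\newcommand{\rn}{\mathrm{rn}}
\newcommand{\hs}{\widehat{s}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{Probabilistic Error Analysis for Inner Products with Random Signs, Without a Model for Roundoff}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Probabilistic roundoff error bounds usually postulate that each roundoff has mean zero given the earlier ones. Round to nearest does not have this property. We prove a version of Wilkinson's $\sqrt{n}\,u$ rule for round to nearest itself, in binary precision~$p$ with $u=2^{-p}$, ties to even, and no overflow or underflow. The products $x_ky_k$ must have independent, equally likely signs, but their magnitudes are arbitrary.

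With high probability, the error in the sequentially accumulated inner product is then $O(\Lambda\sqrt{n}\,u)\,|\vx|^T|\vy|$, where $\Lambda=\sqrt{p}+(\ln n)^{3/2}$. If $\Lambda\sqrt{n}\,u$ is small, then $|\vx|^T|\vy|$ can be replaced by the two-norm of the vector of products. A mean square version holds for every fixed summation order, with one more logarithm.

Some logarithmic factor is necessary: for large $p$ and $n\leq\exp(p^{1/3})$, the worst root mean square error, relative to this two-norm, has exact order $\sqrt{n\min\{n,p\}}\,u$. Symmetry is necessary as well. If $\vy$ has independent elements from any fixed non-symmetric distribution with finite variance, even one with mean zero, then for large $p$ and all large $n$ up to a multiple of $1/u$, some $\vx$ produces an error of order at least $n\,u\,\|\vx\|_2$.
\end{abstract}

\begin{AM}
65G50, 65F30, 60G42, 60G50
\end{AM}

\section{Introduction}
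Wilkinson's rule of thumb \cite[Section 1.33]{Wilk} says that $n$ roundoffs accumulate to about $\sqrt{n}\,u$ rather than $n\,u$. The rule has been turned into theorems for inner products by Ipsen and Zhou~\cite{IZ}; for matrix computations, also with random data, by Higham and Mary \cite{HM19,HM20}; and for summation trees by Hallman and Ipsen~\cite{HI}. All of these theorems need each roundoff to have mean zero given the earlier ones. Stochastic rounding has this property~\cite{CHM}, but round to nearest, the IEEE default, does not. More recent work postulates a bias~\cite{BD}, or calibrates the model against measurements~\cite{Sao}.

Henrici \cite{Hen} asked when actual local errors behave as such models say. The experiments in~\cite{IZ} suggest that the answer has to do with signs. For the inner product
\[
\vx^T\vy=x_1y_1+\cdots+x_ny_n,
\]
the model bounds are too pessimistic when the signs are mixed, and they are violated for large~$n$ when the signs agree. We show that random signs are enough for Wilkinson's rule, up to logarithms, with no assumption on the roundoffs or on the magnitudes of the data.

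\paragraph{Contributions}
Let $\vx\circ\vy$ be the vector of products $x_ky_k$, let $u=2^{-p}$ be the unit roundoff, and set
\begin{equation}\label{e_theta}
\Lambda\equiv\sqrt{p}+(\ln n)^{3/2},\qquad \theta\equiv\Lambda\sqrt{n}\,u,\qquad \lambda\equiv\sqrt{2\ln(2/\delta)}.
\end{equation}
All results are for round to nearest with ties to even, without overflow or underflow. Below, $C$ is an absolute constant.
\begin{enumerate}
\item If the products have independent, equally likely signs, then with probability at least $1-\delta$ the error in sequential accumulation is at most $C\lambda\theta\,|\vx|^T|\vy|$. If $\lambda\theta$ is below an absolute constant, it is at most $C\lambda^2\theta\,\|\vx\circ\vy\|_2$ with the same probability (Theorem~\ref{t_main}). Mean square versions cover all fixed summation orders, and random sketches of arbitrary matrices (Section~\ref{s_trees}).
\item The factor $\Lambda$ cannot be replaced by a constant. For large $p$ and $p\leq n\leq\exp(p^{1/3})$ it has the correct order (Corollary~\ref{c_sharp}).
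\item Among distributions with finite variance, the symmetric ones are exactly those for which an iid vector~$\vy$ obeys the rule, up to logarithms, against every~$\vx$ (Corollary~\ref{c_iff}). In particular, mean zero is not enough, although it is enough under the roundoff model~\cite{HM20}.
\item The magnitudes must not depend on earlier signs (Example~\ref{ex_adapt}). Thus it is not enough that the exact partial sums form a martingale with symmetric increments.
\end{enumerate}

The closest work is by Jeendgar, Flint and Anzt \cite[Section IV]{JFA}, who study the same setting for sparse sketches. They point out that random signs do not make the roundoffs mean independent, illustrate this at a power of two, and give a recurrence that computes the mean square error for given magnitudes. The a priori bound they quote for general data is the worst-case bound of Jeannerod and Rump~\cite{JR}, which is linear in~$n$. We are not aware of an earlier bound for arbitrary magnitudes with a growth rate close to~$\sqrt{n}$.

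\paragraph{Overview}
With random signs, an addition is biased only if it can cross a power of two (Section~\ref{s_bias}). So we have to count crossings. For exact sums of iid symmetric variables this is classical \cite{EH,SSW}. Those counts do not transfer to computed sums, because the accumulated error can be much larger than the steps that do the crossing. The main idea is to fold both the computed sum and an exact random walk at the power of two, and to couple them so that crossings made by the computed sum alone pull the two together (Section~\ref{s_local}). Adding over all powers of two gives the forward error bounds (Section~\ref{s_forward}). We then present the lower bounds (Section~\ref{s_lower}) and the remaining issues (Section~\ref{s_conc}).

\section{Roundoff and bias}\label{s_bias}
We describe the arithmetic (Section~\ref{s_arith}), locate the bias (Section~\ref{s_where}), and state the probabilistic tools (Section~\ref{s_tools}). The letters $C$ and $c$ denote positive absolute constants that may change from line to line, and $f\lesssim g$ means $f\leq Cg$.

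\subsection{Arithmetic and data}\label{s_arith}
The floating point numbers are $\F\equiv\{M2^e: M,e\in\mathbb{Z},\ |M|<2^p\}$ with $p\geq 2$. The exponent is unbounded. The map $\fl$ rounds to the nearest element of $\F$, with ties to even. It is odd and satisfies $|\fl(z)-z|\leq u|z|$. We call the numbers $\pm2^j$, $j\in\mathbb{Z}$, \emph{levels}.

Let $r_h$ round to the nearest multiple of $h$, with ties to even multiples. For a level $L>0$ and $L\leq|z|\leq 2L$ we have $\fl(z)=r_{2uL}(z)$. Reflection about a multiple $s$ of $h$ preserves both the multiples and the even multiples of~$h$. Hence
\begin{equation}\label{e_reflect}
r_h(s+a)+r_h(s-a)=2s,\qquad s\in h\mathbb{Z},\quad a\in\mathbb{R}.
\end{equation}

For $\vx,\vy\in\F^n$ and $n\geq2$, the computed inner product is $\fl(\vx^T\vy)\equiv\hs_n$, where
\begin{equation}\label{e_rec}
\hs_0=0,\qquad \hs_k=\fl(\hs_{k-1}+t_k),\qquad 1\leq k\leq n.
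\end{equation}
Here $t_k=x_ky_k$ with a fused multiply-add, and $t_k=\fl(x_ky_k)$ without one. We allow both.

\begin{definition}
The vector $\vx\circ\vy$ has \emph{random signs} if $x_ky_k=\eps_k|x_ky_k|$, where $\eps_1,\ldots,\eps_n$ are uniform on $\{\pm1\}$, independent of each other, and independent of the vector of magnitudes.
\end{definition}

For example, $\vx$ can be any fixed vector if the $y_k$ are independent and symmetric about zero. We condition on the magnitudes. Since $\fl$ is odd, $t_k=\eps_ka_k$ with fixed $a_k\geq0$. We write $\sigma^2\equiv\sum_k a_k^2$.

\subsection{Where the bias comes from}\label{s_where}
Let $\E_k$ be the expectation given $\eps_1,\ldots,\eps_{k-1}$. The \emph{local error} and its \emph{bias} are
\[
e_k\equiv\hs_k-\hs_{k-1}-t_k,\qquad b_k\equiv\E_k[e_k].
\]
Given the past, $e_k$ takes two equally likely values. Their half sum is $b_k$ and their half difference is $\pm(e_k-b_k)$. Since $\hs_{k-1}\in\F$ is a candidate for the rounded sum,
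\begin{equation}\label{e_local}
|e_k|,\ |b_k|,\ |e_k-b_k|\ \leq\ \min\{a_k,\ u(|\hs_{k-1}|+a_k)\}.
\end{equation}
Therefore
\begin{equation}\label{e_doob}
\hs_k=\hs_0+M_k+\sum_{j\leq k}b_j,
\end{equation}
where $M_k$ is a martingale with $M_0=0$ and $|M_k-M_{k-1}|\leq 2a_k$. The roundoff model assumes that $b_k=0$. Our task is to bound $\sum_k|b_k|$ instead.

\begin{lemma}\label{l_where}
If $b_k\neq0$, then the open interval $(\hs_{k-1}-a_k,\hs_{k-1}+a_k)$ contains a level. Moreover, either $|b_k|\leq21\,u\,a_k$, or there is a level $L$ with
\begin{equation}\label{e_crit}
|\hs_{k-1}-L|\leq|L|/16\qquad\text{and}\qquad a_k\leq|L|/16.
\end{equation}
\end{lemma}

\begin{proof}
If the interval contains no level, then it lies between two consecutive levels, and (\ref{e_reflect}) gives $b_k=0$. If $a_k\geq|\hs_{k-1}|/20$, use (\ref{e_local}). Otherwise a level $L$ in the interval satisfies $|L|>19|\hs_{k-1}|/20$, so that $|\hs_{k-1}-L|<a_k<|L|/19$.
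\end{proof}

\subsection{Tools}\label{s_tools}
We use two standard inequalities for a martingale with $M_0=0$ and increments bounded by constants $c_k$. Doob's inequality gives $\E[\max_k M_k^2]\leq4\sum_kc_k^2$. The maximal Azuma--Hoeffding inequality gives $\max_k|M_k|\leq\sqrt{2\ln(2/\delta)\sum_kc_k^2}$ with probability at least $1-\delta$. We also need the following form of the Littlewood--Offord inequality.

\begin{lemma}[Erd\H{o}s \cite{Erd}]\label{l_LO}
If at least $i\geq0$ of the numbers $|a_k|$ are at least $r>0$, then for every interval $I$,
\[
\Pr\Big[\sum_k\eps_ka_k\in I\Big]\leq\frac{1+\mathrm{length}(I)/r}{\sqrt{i+1}}.
\]
\end{lemma}

\begin{proof}
Condition on all but $i$ of the signs. By \cite{Erd}, an open interval of length $2r$ has probability at most $\binom{i}{\lfloor i/2\rfloor}2^{-i}\leq(i+1)^{-1/2}$. Cover $I$ by such intervals.
\end{proof}

\section{Bias near a single power of two}\label{s_local}
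After rescaling the neighborhood of a level (Section~\ref{s_model}), we derive a motivating bound for magnitudes that rarely change their scale (Section~\ref{s_runs}). Then we count the returns of an exact random walk (Section~\ref{s_exact}), and bound the bias for arbitrary magnitudes (Section~\ref{s_fold}).

\subsection{The local process}\label{s_model}
Define $\rn(z)\equiv r_1(z)$ for $z\leq0$ and $\rn(z)\equiv r_2(z)$ for $z\geq0$. Its range is $\Gamma\equiv\{\ldots,-2,-1,0,2,4,\ldots\}$. For every level $L$,
\begin{equation}\label{e_scale}
\fl\big(L(1+uz)\big)=L\big(1+u\,\rn(z)\big),\qquad -2^{p-1}\leq z\leq2^p.
\end{equation}
In units of $u|L|$, the computed sum near $L$ thus follows the \emph{local process}
\[
X_k=\rn(X_{k-1}+\eps_ka_k),\qquad 1\leq k\leq m,
\]
with a fixed $X_0\in\Gamma$ and fixed $0\leq a_k\leq2^p$. In this section $e_k$ and $b_k$ are the local error and the bias of this process, so $|e_k|\leq1$. A step with $a_k<1/2$ does not move $X$ and has no bias. We delete such steps and assume $a_k\geq1/2$.

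The \emph{folded} process and its drift are
\[
Y_k\equiv|X_k|,\qquad \ell_k\equiv\E_k[Y_k-Y_{k-1}].
\]

\begin{lemma}\label{l_drift}
We have $|b_k|\leq\min\{1,\ell_k\}$. If $Y_{k-1}\geq a_k$, then $b_k=\ell_k=0$.
\end{lemma}

\begin{proof}
Write $z^{\pm}\equiv\max\{\pm z,0\}$ and $\ell_k^{\pm}\equiv\E_k[X_k^{\pm}-X_{k-1}^{\pm}]$. Then $\ell_k=\ell_k^++\ell_k^-$ and $b_k=\ell_k^+-\ell_k^-$. If $X_{k-1}<0$, then $\ell_k^+\geq0$ trivially. If $X_{k-1}\geq0$, then $\ell_k^+\geq0$ follows from $\rn(z)^+=r_2(z)^+$, from (\ref{e_reflect}), and from convexity. In the same way $\rn(z)^-=r_1(z)^-$ gives $\ell_k^-\geq0$. Hence $|b_k|\leq\ell_k$.

If $Y_{k-1}\geq a_k$, then $X_{k-1}$ and $X_{k-1}\pm a_k$ lie in one closed half line, and (\ref{e_reflect}) applies.
\end{proof}

\subsection{A motivating bound}\label{s_runs}
A \emph{run} is a set of consecutive indices in which the nonzero magnitudes differ by a factor of at most two. For a single run, the discrete form of Tanaka's local time argument suffices.

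\begin{lemma}\label{l_runs}
If $a_1,\ldots,a_m$ can be split into $J$ runs, then $\E\sum_k|b_k|\lesssim\sqrt{Jm}$.
\end{lemma}

\begin{proof}
By the Cauchy--Schwarz inequality it is enough to treat one run, with an arbitrary starting point. Let $\alpha\leq a_k\leq2\alpha$ with $\alpha\geq1/2$, so that $|X_k-X_{k-1}|\leq4\alpha$.

The function $f(y)\equiv y+\sqrt{\alpha^2+y^2}$ is convex, with $f'\geq1$ on $[0,\infty)$ and $f''\geq c/\alpha$ on $[0,6\alpha]$. Thus $d_k\equiv\E_k[f(Y_k)-f(Y_{k-1})]\geq\ell_k\geq|b_k|$. If $\alpha>4$ and $Y_{k-1}<a_k$, then the outward step increases $Y$ by at least $\alpha/2$, and Taylor's theorem gives $d_k\geq c\alpha$. In all cases $\alpha|b_k|\lesssim d_k$.

Sum this from the first $k$ with $Y_{k-1}<a_k$, before which there is no bias. At that time $Y_{k-1}<2\alpha$. Since
\[
\E_k[X_k^2-X_{k-1}^2]\leq2|X_{k-1}b_k|+16\alpha^2\leq24\alpha^2,
\]
the conditional expectation of $f(Y_m)$ is $O(\alpha\sqrt{m})$. This bounds the expected sum of the $d_k$.
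\end{proof}

For arbitrary magnitudes $J$ can be as large as $m$, and a different argument is needed.

\subsection{Returns of an exact random walk}\label{s_exact}
Let $W_k\equiv W_0+\sum_{j\leq k}\eps_ja_j$ with a fixed $W_0$. A \emph{scale} is a number $\rho\in\{4,8,16,\ldots\}$. For a scale $\rho\leq\sqrt{m}$, split the steps into consecutive \emph{blocks} of $\rho^2$ steps, where the last block may be shorter. A block is \emph{visited} if it contains a step $k$ with $|W_{k-1}|\leq3\rho$. Let $V_\rho$ be the number of visited blocks.

\begin{lemma}\label{l_exact}
If $1/2\leq a_k\leq2^p$ for all $k$, then
\[
\sum_{k=1}^m\Pr\big[|W_{k-1}|\leq9a_k\big]\lesssim\sqrt{mp}\qquad\text{and}\qquad
\E[V_\rho]\lesssim\frac{\sqrt{m\ln m}}{\rho}.
\]
\end{lemma}

\begin{proof}
The \emph{class} of a positive number is the interval $[2^j,2^{j+1})$ that contains it. If $a_k$ has $i$ predecessors in its class, then Lemma~\ref{l_LO} gives $\Pr[|W_{k-1}|\leq9a_k]\lesssim(i+1)^{-1/2}$. A class with $m'$ members thus contributes $O(\sqrt{m'})$. There are at most $p+2$ classes, so the Cauchy--Schwarz inequality gives the first bound.

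For the second bound we ignore the shorter block, which adds at most one to $V_\rho$. For a full block let $B$ be the sum of its steps $\eps_ka_k$, let $B^*$ be the largest absolute value of its partial sums, and let $s^2\equiv\E[B^2]$. Then $s\geq\rho/2$ and $\E[B^*]\leq2s$. The class of the block is the class of~$s$. Call the block \emph{typical} if $s/2\leq|B|\leq4s$. Since $\E[B^4]\leq3s^4$, the Paley--Zygmund and Chebyshev inequalities show that this has probability at least $3/16-1/16=1/8$. Given all $|B|$, the signs of the block sums are independent and uniform.

Set $K\equiv6\lceil\ln m/\ln(16/15)\rceil$. Call a block \emph{early} if fewer than $K$ different classes occur before it, and \emph{late} otherwise.

\emph{Early blocks.} Suppose a block has $i$ predecessors in its class, of which $I$ are typical. The sums of these $I$ blocks are at least $s/4$ in absolute value. Also $I$ dominates a binomial variable with parameters $i$ and $1/8$, so $\E[1/(I+1)]\leq8/(i+1)$. By Lemma~\ref{l_LO}, the value $W$ of the walk at the start of the block satisfies
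\[
\Pr[|W|\leq z]\lesssim\frac{1+z/s}{\sqrt{i+1}},\qquad z\geq0.
\]
A visit requires $|W|\leq3\rho+B^*$, and $B^*$ is independent of $W$. So a visit has probability $O((i+1)^{-1/2})$. The early blocks belong to at most $K$ classes, and there are at most $m/\rho^2$ of them. They contribute $O(\sqrt{Km}/\rho)$ to $\E[V_\rho]$.

\emph{Late blocks.} Let $k$ be a step in a late block. Choose $K$ earlier blocks from different classes, sort them by $s$, and keep the 6th, 12th, \ldots, $K$th. The kept blocks have $s\geq16\rho$, and successive values of $s$ have ratios of at least~$32$. Suppose $I$ of them are typical. Then their values $|B|$ are at least $8\rho$, with successive ratios of at least~$4$. Any two of their $2^I$ signed sums differ by at least $2\cdot\frac23\cdot8\rho>6\rho$. Given everything else, at most one choice of these $I$ signs yields $|W_{k-1}|\leq3\rho$. Hence
\[
\Pr[|W_{k-1}|\leq3\rho]\leq\E[2^{-I}]\leq(15/16)^{K/6}\leq1/m.
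\]
All late blocks together contribute at most one.
\end{proof}

\subsection{Bias for arbitrary magnitudes}\label{s_fold}
The next theorem is the core of the paper.

\begin{theorem}\label{t_local}
For every $X_0\in\Gamma$ and all $0\leq a_k\leq2^p$, the local process satisfies
\[
\E\sum_{k=1}^m|b_k|\lesssim\sqrt{m}\,\big(\sqrt{p}+(\ln m)^{3/2}\big).
\]
\end{theorem}

\begin{proof}
\emph{1. The coupling.} Set $\eps_k'\equiv\eps_k$ if $X_{k-1}\geq0$, and $\eps_k'\equiv-\eps_k$ otherwise. The $\eps_k'$ are again independent uniform signs, and $Y_k$ differs from $|Y_{k-1}+\eps_k'a_k|$ by at most one. Define
\[
R_0\equiv Y_0,\qquad R_k\equiv|R_{k-1}+\eps_k'a_k|,\qquad D_k\equiv|R_k-Y_k|.
\]
The process $R$ has the same distribution as $|W|$ with $W_0=Y_0$, so Lemma~\ref{l_exact} applies to it. Furthermore $D_0=0$ and $D_k\leq D_{k-1}+1$.

\emph{2. Three types of steps.} The type of step $k$ is determined by the past.
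\begin{itemize}
\item The step is \emph{shared} if $R_{k-1}\leq9a_k$.
\item It is \emph{free} if it is not shared and $Y_{k-1}\geq a_k$. By Lemma~\ref{l_drift}, $b_k=0$, and $R-Y$ changes by an increment with conditional mean zero and absolute value at most one.
\item It is \emph{lone} if it is not shared and $Y_{k-1}<a_k$.
\end{itemize}
At a lone step, $D_{k-1}=R_{k-1}-Y_{k-1}>8a_k\geq4$ and $R_k=R_{k-1}+\eps_k'a_k$. Thus
\[
R_k-Y_k\geq D_{k-1}-2a_k-1\geq D_{k-1}-4a_k>D_{k-1}/2.
\]
In particular $D_k=R_k-Y_k$, and therefore
\begin{equation}\label{e_pull}
\E_k[D_k-D_{k-1}]=-\ell_k.
\end{equation}
So the bias of a lone step is paid for by a decrease of $D$. We say that the lone step \emph{has scale} $\rho$ if $\rho\leq D_{k-1}<2\rho$. In that case
\begin{equation}\label{e_range}
D_{k-1},D_k\in[\rho/2,3\rho]\qquad\text{and}\qquad R_{k-1}<\tfrac98D_{k-1}<3\rho.
\end{equation}

\emph{3. A potential for each scale.} Fix a smooth $g:[0,\infty)\to[0,4]$ with $g(0)=0$ and $0\leq g'\leq1$, such that $g'=1$ on $[1/2,3]$ and $g'=0$ outside $(1/4,4)$. Set $g_\rho(z)\equiv\rho\,g(|z|/\rho)$. This function is smooth on $\mathbb{R}$, with $0\leq g_\rho\leq4\rho$ and $|g_\rho''|\leq C/\rho$. Define
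\[
w_{k,\rho}\equiv\big(g_\rho(D_{k-1}+1)-g_\rho(D_{k-1})\big)\,\one[k\text{ is shared}]\geq0.
\]
At each point at most four of the derivatives $g_\rho'$ are nonzero. Hence $\sum_\rho w_{k,\rho}\leq4\cdot\one[k\text{ is shared}]$. We claim that for all $k$ and $\rho$,
\begin{equation}\label{e_step}
\ell_k\,\one[k\text{ is lone with scale }\rho]\ \leq\ \E_k[g_\rho(D_{k-1})-g_\rho(D_k)]+\frac{C}{\rho}+w_{k,\rho}.
\end{equation}

For a shared step this follows from $D_k\leq D_{k-1}+1$. For a free step it follows from Taylor's theorem applied to $g_\rho(R_k-Y_k)$. For a lone step with scale~$\rho$ it follows from (\ref{e_pull}) and (\ref{e_range}), because $g_\rho$ has slope one on $[\rho/2,3\rho]$.

For a lone step with another scale, let $d_1\geq d_2$ be the two possible increments of $D$. Then $d_1\leq1$ and $d_1+d_2=-2\ell_k\leq0$. With $d\equiv\max\{d_1,0\}$ we have $d_1\leq d$ and $d_2\leq-d$. By monotonicity and Taylor's theorem,
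\[
\E_k[g_\rho(D_k)]\leq\tfrac12\big(g_\rho(D_{k-1}+d)+g_\rho(D_{k-1}-d)\big)\leq g_\rho(D_{k-1})+C/\rho.
\]
This proves (\ref{e_step}).

\emph{4. Summation.} Let $U_\rho$ be the sum of $\ell_k$ over the lone steps with scale $\rho$. For $\rho>\sqrt{m}$, sum (\ref{e_step}) over all $k$. Since $g_\rho(D_0)=0$,
\[
\E[U_\rho]\leq Cm/\rho+\E\sum_kw_{k,\rho}.
\]
For $\rho\leq\sqrt{m}$, sum (\ref{e_step}) separately in each block, from the first $k$ with $R_{k-1}\leq3\rho$ to the end of the block. Whether a step is included is determined by the past, and by (\ref{e_range}) every lone step with scale $\rho$ is included. The potential telescopes, so a visited block costs at most $4\rho+\rho^2\cdot C/\rho$. Thus
\[
\E[U_\rho]\leq C\rho\,\E[V_\rho]+\E\sum_kw_{k,\rho}.
\]
Finally, $|b_k|\leq1$ at shared steps, $b_k=0$ at free steps, and $|b_k|\leq\ell_k$ at lone steps. Therefore
\[
\E\sum_k|b_k|\leq5\sum_k\Pr[k\text{ is shared}]+C\sum_{\rho\leq\sqrt{m}}\rho\,\E[V_\rho]+C\sum_{\rho>\sqrt{m}}\frac{m}{\rho}.
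\]
The middle sum has $O(\ln m)$ terms and the last sum is at most $2\sqrt{m}$. Apply Lemma~\ref{l_exact}.
\end{proof}

\section{Forward error bounds}\label{s_forward}
We add the bias over all levels (Section~\ref{s_all}), bound the forward error of sequential accumulation (Section~\ref{s_main}), and extend the bound to other summation orders and to sketches (Section~\ref{s_trees}). The quantities $\Lambda$, $\theta$ and $\lambda$ are as in (\ref{e_theta}).

\subsection{Accumulated bias}\label{s_all}
The computed sum can leave a level and return to it many times. The proof below charges each return to the variance that is spent near this level.

\begin{lemma}\label{l_global}
There is an absolute constant $c$ with the following property. Let $\theta\leq c$, and run $m\leq n$ steps of (\ref{e_rec}) from an arbitrary $\hs_0\in\F$. Then $A\equiv\sum_{k\leq m}|b_k|$ satisfies
\[
\E[A]\lesssim\Lambda\sqrt{m}\,u\,(|\hs_0|+\sigma).
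\]
\end{lemma}

\begin{proof}
The zones $Z_L\equiv\{z:|z-L|\leq|L|/8\}$ of different levels are disjoint. Define
\[
m_L\equiv\E\sum_k\one[\hs_{k-1}\in Z_L],\qquad
\sigma_L^2\equiv\E\sum_k\min\{a_k,|L|\}^2\,\one[\hs_{k-1}\in Z_L],
\]
and let $P_L$ be the probability that some $\hs_{k-1}$ lies in $Z_L$. With $\hs^*\equiv\max_{0\leq k\leq m}|\hs_k|$,
\begin{equation}\label{e_zones}
\sum_Lm_L\leq m,\qquad\sum_L\sigma_L^2\leq\sigma^2,\qquad\sum_L|L|P_L\leq5\,\E[\hs^*].
\end{equation}
Fix a level with $\sigma_L>0$; the other levels contribute no bias through (\ref{e_crit}). Set
\[
\nu\equiv\min\{m,\lfloor m_LL^2/\sigma_L^2\rfloor\}\geq1.
\]

A \emph{session} opens at a step that satisfies (\ref{e_crit}) for this $L$ and is not part of an earlier session. It continues as long as $\hs_{k-1}\in Z_L$ and $a_k\leq|L|/16$, but for at most $\nu$ steps. Whether a step belongs to a given session is determined by the past. Let $N_L$ be the number of sessions, and let $A_L$ be the sum of $|b_k|$ over their steps.

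By (\ref{e_scale}), the computed sum follows the local process throughout a session. Apply Theorem~\ref{t_local} at the opening of each session, to the next $\nu$ magnitudes, cut off before the first one that exceeds $|L|/16$. This gives
\begin{equation}\label{e_session}
\E[A_L]\lesssim u|L|\,\Lambda\sqrt{\nu}\ \E[N_L].
\end{equation}

A last session exists with probability at most $P_L$. Every other session ends in one of three ways.
\begin{enumerate}
\item It has $\nu$ steps. This requires $\nu<m$, and the expected number of such sessions is at most $m_L/\nu$.
\item The next step starts in $Z_L$ but has $a_k>|L|/16$. The expected number of such steps is at most $256\,\sigma_L^2/L^2$.
\item The sum has left $Z_L$, so it moved by more than $|L|/16$ during the session. Then the increment of the martingale in (\ref{e_doob}), or the bias, exceeds $|L|/32$ in absolute value. The squares of the martingale increments over all sessions have expected sum at most $4\sigma_L^2$. So the expected number of such sessions is at most $C\sigma_L^2/L^2+32\,\E[A_L]/|L|$.
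\end{enumerate}
By (\ref{e_session}), the very last term is $O(\theta)\,\E[N_L]$. For small $c$ it is at most $\E[N_L]/2$. Hence
\[
\E[N_L]\lesssim P_L+\frac{m_L}{\nu}\,\one[\nu<m]+\frac{\sigma_L^2}{L^2}.
\]
We have $\nu\leq m_LL^2/\sigma_L^2$, and $\nu\geq m_LL^2/(2\sigma_L^2)$ if $\nu<m$. Substituting into (\ref{e_session}) gives
\[
\E[A_L]\lesssim u\Lambda\,\big(\sqrt{m}\,|L|P_L+\sqrt{m_L}\,\sigma_L\big).
\]
Lemma~\ref{l_where} implies $A\leq21\,u\sqrt{m}\,\sigma+\sum_LA_L$. From (\ref{e_zones}) and the Cauchy--Schwarz inequality we get
\[
\E[A]\lesssim\Lambda\sqrt{m}\,u\,(\E[\hs^*]+\sigma).
\]
By (\ref{e_doob}) and Doob's inequality, $\E[\hs^*]\leq|\hs_0|+4\sigma+\E[A]$. For small $c$, the term $\E[A]$ on the right is absorbed by the left side.
\end{proof}

\subsection{Probabilistic forward error bound}\label{s_main}
We pass from the expected bias to its second moment and its tails with two classical devices, the energy inequality for increasing processes and Khasminskii's lemma~\cite{Kha}. Both are short and are included in the proof.

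\begin{theorem}\label{t_main}
There are absolute constants $C$ and $c$ such that the following holds whenever $\vx\circ\vy$ has random signs and $0<\delta<1$.
\begin{enumerate}
\item For all $n$ and $p$, with probability at least $1-\delta$,
\[
|\fl(\vx^T\vy)-\vx^T\vy|\leq C\,\lambda\,\Lambda\sqrt{n}\,u\ |\vx|^T|\vy|.
\]
\item If $\lambda\theta\leq c$, then with probability at least $1-\delta$,
\[
|\fl(\vx^T\vy)-\vx^T\vy|\leq C\,\lambda^2\,\Lambda\sqrt{n}\,u\ \|\vx\circ\vy\|_2.
\]
\item If $\theta\leq c$, then
\[
\E\big[(\fl(\vx^T\vy)-\vx^T\vy)^2\big]\leq C^2\,\Lambda^2\,n\,u^2\ \E\big[\|\vx\circ\vy\|_2^2\big].
\]
\end{enumerate}
If the magnitudes $|x_ky_k|$ can always be split into $J$ runs, then $\Lambda$ can be replaced by $\sqrt{J}$ everywhere, including in~$\theta$.
\end{theorem}

\begin{proof}
Rounding the products changes their sum by at most $u|\vx|^T|\vy|\leq\sqrt{n}\,u\,\|\vx\circ\vy\|_2$, and $a_k\leq(1+u)|x_ky_k|$. So it suffices to fix the $a_k$ and to bound $\sum_ke_k=\sum_k(e_k-b_k)+\sum_kb_k$.

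\emph{Part 3.} Let $\|\cdot\|$ be the root mean square. We have $A^2\leq2\sum_k|b_k|\sum_{j\geq k}|b_j|$, and $b_k$ is determined by the past. Apply Lemma~\ref{l_global} to the steps from $k$ on:
\[
\E[A^2]\lesssim\theta\ \E\sum_k|b_k|\,(|\hs_{k-1}|+\sigma)\leq\theta\,\|A\|\,(\|\hs^*\|+\sigma).
\]
Since $\|\hs^*\|\leq4\sigma+\|A\|$, for small $c$ we obtain $\|A\|\lesssim\theta\sigma$ and $\|\hs^*\|\lesssim\sigma$. By (\ref{e_local}) and the orthogonality of martingale increments, $\|\sum_k(e_k-b_k)\|\lesssim\sqrt{n}\,u\,\sigma$. Thus
\begin{equation}\label{e_rms}
\Big\|\hs_n-\sum_kt_k\Big\|\leq C\theta\sigma.
\end{equation}

\emph{A stopped bound.} Assume $\lambda\theta\leq c$, and note that $\lambda>1$. Let $H\geq\sigma$, and let $\tau$ be the first $k$ with $|\hs_k|>H$, or $\tau=n$ if there is none. We show that with probability at least $1-2\delta/3$,
\begin{equation}\label{e_stop}
\Big|\sum_{k\leq\tau}(e_k-b_k)\Big|+\sum_{k\leq\tau}|b_k|\leq C\lambda\theta H.
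\end{equation}
For $k\leq\tau$, all quantities in (\ref{e_local}) are at most $2uH$. The Azuma--Hoeffding inequality bounds the first term, with failure probability $\delta/3$.

For the second term let $q\equiv\lceil\lambda^2\rceil$. If $q\geq n$, the trivial bound $2nuH$ suffices. Otherwise split the steps into $q$ intervals of at most $2n/q$ steps, and set $z_k\equiv|b_k|\one[k\leq\tau]$. By Lemma~\ref{l_global}, the sum of the $z_j$ from any $k$ to the end of its interval has $\E_k$-expectation at most $\mu\equiv C\theta H/\sqrt{q}$. The sum $Z$ over one interval satisfies
\[
Z^r\leq r!\sum_{k_1\leq\cdots\leq k_r}z_{k_1}\cdots z_{k_r},\qquad r\geq1.
\]
Each $z_k$ is determined by the past. Summing out $k_r,\ldots,k_1$ in turn shows that, given the history before the interval, $Z^r$ has expectation at most $r!\,\mu^r$. So $\exp(Z/(2\mu))$ has conditional expectation at most~$2$, and $\E\exp(\sum_kz_k/(2\mu))\leq2^q$. By Markov's inequality, with probability at least $1-\delta/3$,
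\[
\sum_kz_k\leq2\mu\,\big(q\ln2+\ln(3/\delta)\big)\lesssim\lambda\theta H.
\]
This proves (\ref{e_stop}).

\emph{Part 1.} By (\ref{e_local}), $|\sum_ke_k|\leq\sum_ka_k$. This settles the case $\lambda\theta>c$. Otherwise take $H\equiv2\sum_ka_k$. Then $|\hs_k|\leq H$ for all $k$, so $\tau=n$ in (\ref{e_stop}).

\emph{Part 2.} Take $H\equiv4\sigma\sqrt{2\ln(6/\delta)}\lesssim\lambda\sigma$. With probability at least $1-\delta/3$ we have $\max_k|M_k|\leq H/2$. If (\ref{e_stop}) holds as well and $c$ is small, then (\ref{e_doob}) gives $|\hs_\tau|\leq H$. Hence $\tau=n$.

For the last claim, note that rounding the products preserves runs, and use Lemma~\ref{l_runs} in place of Theorem~\ref{t_local} in (\ref{e_session}).
\end{proof}

\begin{remark}[Comparison]\label{r_comp}
Part~1 has the same form as the bound of Ipsen and Zhou \cite[Section 4]{IZ}, which is approximately $\lambda\sqrt{n}\,u\,|\vx|^T|\vy|$. Random signs take the place of the roundoff model, at the price of the factor $C\Lambda$.

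In Part~2, the amplifier of the relative error is $\|\vx\circ\vy\|_2/|\vx^T\vy|$. This is the condition number in the probabilistic \emph{perturbation} bound of \cite[Section 2]{IZ}. It can be smaller than the traditional amplifier by a factor of $\sqrt{n}$, which is consistent with the pessimism observed there for mixed signs. Under the roundoff model, a gain of this size is known from \cite{HM20,HI}.

The condition $\theta\leq c$ admits dimensions up to a multiple of $u^{-2}/p^3$, whereas the worst-case bound $n\,u\,|\vx|^T|\vy|$ carries no information beyond $n=1/u$.
\end{remark}

\subsection{Other summation orders, and sketches}\label{s_trees}
Let the rounded products be added along a fixed binary tree of height $h\geq1$. The \emph{Strahler number} of a leaf is zero. That of an inner node is the larger of the numbers of its children if they differ, and their common number plus one otherwise. The Strahler number $r$ of the root is at most $\log_2n$. It equals one for sequential summation, and is at most two for blocked sequential summation.

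\begin{theorem}\label{t_tree}
Let $\vx\circ\vy$ have random signs, and let $\theta_h$ be the value of $\theta$ for dimension $h+1$. If $\theta_h\leq c$, then the inner product computed along the tree satisfies
\[
\Big(\E\big[(\fl(\vx^T\vy)-\vx^T\vy)^2\big]\Big)^{1/2}\leq\big((1+u)(1+C\theta_h)^r-1\big)\,\Big(\E\big[\|\vx\circ\vy\|_2^2\big]\Big)^{1/2}.
\]
\end{theorem}

\begin{proof}
Fix the magnitudes and set $\gamma\equiv C\theta_h$. We show by induction on $r$ that, for trees of height at most $h$, the summation error has root mean square at most $((1+\gamma)^r-1)\sigma$. This is clear for $r=0$.

Descend from the root to a leaf, always to a child with the largest Strahler number. The subtrees hanging off this path have Strahler numbers at most $r-1$. Their computed sums are odd functions of disjoint sets of signs, and so are their errors. Hence the sums are independent and symmetric, and so are the errors.

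By induction and orthogonality, the errors of the subtrees add up to a root mean square of at most $((1+\gamma)^{r-1}-1)\sigma$. The path itself is a sequential summation of at most $h+1$ terms with random signs. By induction, the expected sum of squares of these terms is at most $(1+\gamma)^{2(r-1)}\sigma^2$. By (\ref{e_rms}), the path adds at most $\gamma(1+\gamma)^{r-1}\sigma$, which completes the induction.

The errors in the products have random signs, so their sum has root mean square at most $u\|\vx\circ\vy\|_2$. Finally, $\sigma\leq(1+u)\|\vx\circ\vy\|_2$.
\end{proof}

For $r\theta_h\lesssim1$ the bound is $O(r\theta_h)$. Up to logarithms, this is the rate $\sqrt{h}\,u$ that Hallman and Ipsen~\cite{HI} obtain from the roundoff model.

In randomized matrix algorithms the signs are supplied by the algorithm, so that no assumption on the input remains.

\begin{corollary}\label{c_sketch}
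Let $B\in\F^{n\times l}$ be fixed. Let $\Omega\in\F^{d\times n}$ be a random matrix whose rows have random signs, and whose columns have expected squared two-norm at most one. If $\theta\leq c$ and the elements of $\Omega B$ are accumulated sequentially, then
\[
\E\big[\|\fl(\Omega B)-\Omega B\|_F^2\big]\leq C^2\,\Lambda^2\,n\,u^2\,\|B\|_F^2.
\]
\end{corollary}

\begin{proof}
Add Part~3 of Theorem~\ref{t_main} over all elements, and use $\sum_{i,j,k}\E[\Omega_{ik}^2]B_{kj}^2\leq\|B\|_F^2$.
\end{proof}

This covers suitably scaled Gaussian, Rademacher, CountSketch and sparse sign matrices.

\section{Lower bounds}\label{s_lower}
We show that a logarithmic factor is necessary (Section~\ref{s_log}), that symmetry is necessary (Section~\ref{s_sym}), and that the magnitudes may not be chosen adaptively (Section~\ref{s_adapt}). Accumulation is sequential throughout.

\subsection{A logarithm is necessary}\label{s_log}
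Start the sum at a power of two. Steps of one size cross it about $\sqrt{m}$ times in $m$ steps, and each increase of the step size starts this count afresh. We choose the magnitudes so that all biases have the same sign.

\begin{theorem}\label{t_log}
Let $1\leq J\leq n-1$ be an integer with $4\cdot32^J\,n\,u\leq1$, and let $\vy$ be uniform on $\{\pm1\}^n$. There is an $\vx\in\F^n$ with $\|\vx\|_1\leq5/4$, whose magnitudes split into $J+1$ runs, such that
\[
\E\big[|\fl(\vx^T\vy)-\vx^T\vy|\big]\geq\sqrt{nJ}\,u/24.
\]
\end{theorem}

\begin{proof}
Let $m\equiv\lfloor(n-1)/J\rfloor\geq n/(4J)$. Set $x_1\equiv1$. For $j=1,\ldots,J$ append a run of $m$ elements equal to $u(i_j+1/4)$, where $i_j\equiv32^j-1$, and fill up with zeros. These are floating point numbers, and all products are exact. Since $\fl$ is odd, we may assume $y_1=1$. The sum then stays in $[3/4,5/4]$, and $X\equiv(\hs-1)/u$ is the local process started at zero.

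Consider a step of size $i+1/4$ with $i$ odd. Rounding gives the following outcomes.
\begin{center}
\begin{tabular}{|l||l|l|c|}\hline
Position $X\in\Gamma$ & Step up & Step down & Bias\\ \hline\hline
$X>i$ & $X+i+1$ & $X-i-1$ & $0$\\
$0\leq X<i$ & $X+i+1$ & $X-i$ & $1/2$\\
$-i\leq X<0$, $X$ even & $X+i+1$ & $X-i$ & $1/2$\\
$-i\leq X<0$, $X$ odd & $X+i$ & $X-i$ & $0$\\
$X<-i$ & $X+i$ & $X-i$ & $0$\\ \hline
\end{tabular}
\end{center}
Let $N^+$ count the steps that start in $[0,i)$, and $N^-$ those that start in $[-i,0)$, where $i$ belongs to the current run. The expected number of moves from $\{X\geq0\}$ to $\{X<0\}$ is $\E[N^+]/2$, and that of moves back is $\E[N^-]/2$. Since $X$ starts at zero, $\E[N^-]\leq\E[N^+]$. So, if $N_j$ counts the steps in run $j$ with $|X|\leq i_j$,
\begin{equation}\label{e_lb}
\E\sum_kb_k\geq\tfrac12\,\E[N^+]\geq\tfrac14\sum_j\E[N_j].
\end{equation}

Let $X'$ and $X''$ be the positions before and after run $j$. A step in run $l$ increases $\E[X^2]$ by at most $i_l+(i_l+1)^2\leq2\cdot32^{2l}$. Thus $\E|X'|\leq\frac32\,32^{j-1}\sqrt{m}$. In run $j$, the drift of $|X|$ is at most $32^j$, and it vanishes unless $|X|\leq i_j$. Hence
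\[
\E|X''|\leq\E|X'|+32^j\,\E[N_j].
\]
On the other hand, $X''-X'$ is the sum of the exact steps, of a martingale with increments at most one, and of a bias at most $N_j/2$. H\"older's inequality gives $\E|\eps_1+\cdots+\eps_m|\geq\sqrt{m/3}$. Therefore
\[
\E|X''|\geq(32^j-\tfrac34)\sqrt{m/3}-\sqrt{m}-\tfrac12\,\E[N_j]-\E|X'|.
\]
Together,
\[
(32^j+\tfrac12)\,\E[N_j]\geq\sqrt{m}\,\Big(\frac{32^j-3/4}{\sqrt3}-3\cdot32^{j-1}-1\Big),
\]
which implies $\E[N_j]\geq\sqrt{m}/3$. By (\ref{e_lb}), the expected error given $y_1=1$ is at least $uJ\sqrt{m}/12\geq\sqrt{nJ}\,u/24$.
\end{proof}

So the factor $\sqrt{J}$ in Theorem~\ref{t_main} is optimal for this range of~$J$. Also, Part~1 cannot hold for all $\delta$ with $\Lambda$ replaced by a constant, since integration would bound the expected error by a multiple of $\sqrt{n}\,u\,|\vx|^T|\vy|$.

For a random variable $\eta$ with finite variance, let $y_k\equiv\fl(\eta_k)$ with independent copies $\eta_k$ of $\eta$. The worst root mean square error is
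\[
\omega_\eta(n,p)\equiv\sup_{0\neq\vx\in\F^n}\frac{\big(\E[(\fl(\vx^T\vy)-\vx^T\vy)^2]\big)^{1/2}}{\|\vx\|_2}.
\]

\begin{corollary}\label{c_sharp}
Let $\eta$ be uniform on $\{\pm1\}$. If $p$ is sufficiently large and $2\leq n\leq\exp(p^{1/3})$, then
\[
c\,\sqrt{n\min\{n,p\}}\ u\ \leq\ \omega_\eta(n,p)\ \leq\ C\,\sqrt{n\min\{n,p\}}\ u.
\]
The lower bound holds for all $2\leq n\leq u^{-1/2}$.
\end{corollary}

\begin{proof}
For the lower bound take $J=\min\{n-1,\lfloor(p-4)/10\rfloor\}$ in Theorem~\ref{t_log}. For the upper bound use Part~3 of Theorem~\ref{t_main}, either with $\Lambda\leq2\sqrt{p}$ or with $J=n$.
\end{proof}

\subsection{Symmetry is necessary}\label{s_sym}
A distribution that is not symmetric is rounded with a bias on some uniform grid, and $\vx$ can select this grid.

\begin{theorem}\label{t_sym}
Let $\eta$ have finite variance, and let its distribution not be symmetric about zero. There are positive constants $c_\eta$, $n_\eta$, $p_\eta$ such that for $p\geq p_\eta$ and $n_\eta\leq n\leq c_\eta/u$, some nonzero $\vx\in\F^n$ satisfies
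\[
\Pr\big[\,|\fl(\vx^T\vy)-\vx^T\vy|\geq c_\eta\,n\,u\,\|\vx\|_2\,\big]\geq c_\eta.
\]
\end{theorem}

\begin{proof}
Call $\kappa>0$ \emph{admissible} if $\Pr[\kappa\eta\in\mathbb{Z}+\frac12]=0$. This excludes only countably many values. We first find an admissible $\kappa$ with
\[
\beta\equiv\E[r_1(\kappa\eta)-\kappa\eta]\neq0.
\]
For $z>0$ let $T(z)\equiv\Pr[\eta>z]-\Pr[\eta<-z]$, so that $|T(z)|\leq\E[\eta^2]/z^2$. For admissible $\kappa$,
\[
\E[r_1(\kappa\eta)]=\sum_{j=1,3,5,\ldots}T\big(j/(2\kappa)\big).
\]
Suppose $\beta=0$ for all admissible $\kappa$. The sum is $O(\kappa^2)$, so $\kappa\to0$ gives $\E[\eta]=0$. Then $T(z)=-T(3z)-T(5z)-\cdots$ for almost all $z$. The finite number $Q\equiv\operatorname{ess\,sup}z^2|T(z)|$ thus satisfies $Q\leq(\pi^2/8-1)Q$, so $Q=0$. Since $T$ is right continuous, $\eta$ is symmetric, a contradiction.

Choose $\xi>0$ so that the event $1.3<|\xi\eta_1|<1.7$ has positive probability. Set $x_1\equiv\fl(\xi)$, and $x_k\equiv2u\,\fl(\kappa)$ for $k\geq2$. Then $\|\vx\|_2$ is bounded in terms of $\eta$. For large $p$, the event implies $5/4\leq|\hs_1|\leq7/4$.

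For $k\geq2$ the variables $z_k\equiv t_k/(2u)=\kappa\eta_k(1+O(u))$ are iid and independent of~$\eta_1$. Define
\[
\zeta_k\equiv\operatorname{sign}(\beta)\,\big(r_1(z_k)-z_k\big)-\one\big[z_k\in\mathbb{Z}+\tfrac12\big].
\]
These variables are bounded. Since $\kappa$ is admissible, $\E[\zeta_k]\to|\beta|$ as $p\to\infty$. For large $p$ and $n$, Chebyshev's inequality gives $\sum_{k\geq2}\zeta_k\geq n|\beta|/2$ with probability at least $3/4$. If $nu$ is small enough, Markov's inequality gives $\sum_{k\geq2}|t_k|\leq1/8$ with probability at least $3/4$.

With a probability bounded below in terms of $\eta$, all three events occur. Then all arguments of $\fl$ in (\ref{e_rec}) lie between $1$ and $2$ in absolute value, where the spacing is $2u$. Therefore $\operatorname{sign}(\beta)\,e_k\geq2u\zeta_k$ for $k\geq2$, and $|\sum_{k\geq2}e_k|\geq|\beta|\,n\,u$. The first step and the products contribute an error of at most~$2u$.
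\end{proof}

\begin{corollary}\label{c_iff}
Let $\eta$ have finite variance. There are positive constants $c_\eta$, $C_\eta$, $n_\eta$, $p_\eta$ such that for $p\geq p_\eta$ and $n_\eta\leq n\leq c_\eta/u$,
\[
\begin{array}{ll}
\omega_\eta(n,p)\leq C_\eta\,p^{3/2}\sqrt{n}\,u\quad&\text{if $\eta$ is symmetric about zero},\\[2pt]
\omega_\eta(n,p)\geq c_\eta\,n\,u&\text{otherwise}.
\end{array}
\]
\end{corollary}

\begin{proof}
For $n\leq1/u$ we have $\Lambda\lesssim p^{3/2}$, and $\theta\leq c$ for large $p$. Combine Part~3 of Theorem~\ref{t_main} with Theorem~\ref{t_sym}.
\end{proof}

\subsection{Magnitudes may not depend on earlier signs}\label{s_adapt}
In the roundoff model, independence can be relaxed to a martingale condition \cite{IZ,CHM}. The same relaxation is not possible for the data.

\begin{example}\label{ex_adapt}
Let $16n^2u\leq1$, and let $t_k=\eps_ka_k$ with independent uniform signs and $a_1=1$. By symmetry assume $\eps_1=1$, and set $X_k\equiv(\hs_k-1)/u$. Choose
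\[
a_{k+1}\equiv\left\{\begin{array}{ll}
5u/4&\text{if }X_k=0,\\
u|X_k|&\text{if }0<|X_k|\leq4n,\\
0&\text{if }|X_k|>4n.\end{array}\right.
\]
Then $\sum_ka_k\leq5/4$. From zero, $X$ moves to $2$ or $-1$, with bias $1/2$. From any other position with $|X|\leq4n$ it moves to $0$ or $2X$, without error.

An excursion from zero exceeds $4n$ with probability at most $1/(2n)$. So this ever happens with probability at most $1/2$. Hence $\pi_k\equiv\Pr[X_k=0]$ satisfies $\pi_1=1$ and $\pi_{k+1}\geq\frac12(\frac12-\pi_k)$. Summing gives $\pi_1+\cdots+\pi_{n-1}\geq n/6$. The expected absolute error is at least $n\,u/12$.
\end{example}

\section{Conclusions, and future work}\label{s_conc}
For inner products with random signs, the roundoff model is not needed to obtain Wilkinson's rule up to logarithmic factors. The actual roundoffs are not mean independent. But their bias arises only where the partial sum can cross a power of two, and it accumulates almost as slowly as the unbiased part. For iid vectors with finite variance, symmetry is the exact condition under which the rule holds against every fixed vector.

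\paragraph{Issues}
We have not tracked the absolute constants. The upper bounds describe growth rates, and are not meant as numerical error estimates. The exponent range is unbounded, and summation orders are fixed before the signs are drawn.

The logarithmic factor is determined, up to constants, only for $n\leq\exp(p^{1/3})$ and for data with few runs. For larger $n\leq u^{-1/2}$ it lies between $\sqrt{p}$ and $\sqrt{p}+(\ln n)^{3/2}$. We expect the lower bound to be the truth, but have not proved this. We also do not know whether the Strahler number is needed in Theorem~\ref{t_tree}.

Finally, Example~\ref{ex_adapt} is relevant to iterative methods, whose summands depend on earlier computed values. An extension to such methods will have to rule out that the iterates are steered towards a power of two.

\end{document}
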